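# Change Point Localization and Inference in Dynamic Multilayer Networks at the Spectral Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study change points in dynamic multilayer random dot product graphs with $n$ nodes and $T$ snapshots, when the signal strength $\lambda$ is near the spectral threshold $\lambda=1$. The number of layers, the number $K$ of change points and the latent dimension $d$ are fixed. The latent positions are unknown and isotropic, and the weights have $q$ unknown parameters. The baseline densities and $\lambda$ are known, and $T$ times the smallest density is much larger than $n\log^6 n$, so the jumps vanish.

When the weight matrices are multiples of the identity and $d^2<4K+2q$, we show that consistent localization, averaged over a uniform prior, begins at
$$\lambda=1+\{1+o(1)\}\Big(\frac{4K+2q-d^2}{d}\cdot\frac{\log n}{n}\Big)^{1/3}.$$
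At this boundary the optimal error drops from order $T$ to $Tn^{-1/3+o(1)}$. Between the spectral threshold and the boundary, the posterior distribution converges to a normalized Gaussian multiplicative chaos. We also find the exact exponent of the volume of the smallest confidence set on this scale of $\lambda$. There is a phase in which a valid confidence set occupies a polynomially small fraction of the candidate locations, although no estimator is consistent. For general weight matrices satisfying a spectral identifiability condition, we determine the corresponding phases at $\lambda=1$.

## 1 Introduction

A multilayer network records several kinds of interaction among the same nodes. When it is observed repeatedly, one wants to know when its structure changed and how precisely that time can be stated.

For single-layer networks, Wang, Yu and Rinaldo (2021) found the signal strength needed for consistent localization, and Enikeeva and Klopp (2021) found the detection boundary in operator norm, both up to logarithmic factors. Bhattacharjee, Banerjee and Michailidis (2020) derived limiting distributions in dynamic block models. Wang, Ritscher, Kei, Ma and Madrid Padilla (2025) studied dynamic multilayer random dot product graphs (D-MRDPGs), in which latent positions are fixed and layer-specific weight matrices jump. For vanishing jumps, they base confidence intervals on the minimizer of a two-sided Brownian motion with drift.

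Their analysis estimates the jump consistently and then treats it as known. In the notation below, their signal-to-noise condition requires $\lambda\gtrsim\log^2T$. It leaves open where localization first becomes possible, and what replaces the Brownian limit there. Pilliat, Carpentier and Verzelen (2020) raise a similar question about localization near the detection boundary for high-dimensional means.

More is known about static models. Below the spectral threshold of Baik, Ben Arous and Péché (2005), likelihood ratios are log-normal for suitable priors and are governed by cycle counts (Aizenman, Lebowitz and Ruelle, 1987; Banerjee, 2018). Thresholds for several views of the same latent positions are studied by Reeves (2020) and Yang, Sen and Lu (2026). Critical fluctuations for a single rank-one model are obtained by Johnstone, Klochkov, Onatski and Pavlyshyn (2021) and Du and Huang (2026).

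In this paper, we study change points at the spectral threshold. Each candidate segmentation has its own critical likelihood ratio, and the logarithms of these ratios form a log-correlated field. The possibility of localization depends on how the strength of this field compares with the dimension of the parameter space.

### 1.1 List of contributions

All results concern Model 1 below, under Assumption 1.

First, for weight matrices that are multiples of the identity, we determine the boundary for consistent localization, including the constant in its $(\log n/n)^{1/3}$ correction. We also determine the optimal error exponent just above it (Theorem 1). For general weights we characterize consistency at the threshold itself (Theorem 2).

Second, we derive the limiting distribution of the posterior when localization is impossible (Theorem 3). At the threshold it is a Gaussian multiplicative chaos, and the result covers the whole range in which that chaos is non-degenerate. To the best of our knowledge, this limit has not appeared in change point analysis.

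Lastly, for multiples of the identity we find the exact exponent of the smallest confidence set (Theorem 4). It shows that confidence sets can be informative when confidence intervals of length $o(T)$ are not.

The plain second moment method reaches only half of the required range. To reach all of it, we combine a Gaussian convexity theorem of W.-K. Chen (2023) with a multiscale truncation in the spirit of Berestycki (2017). Schertzer (2026) and Y. Chen (2026) use the same convexity for the critical Sherrington–Kirkpatrick model. The constant in the boundary comes from evaluating a rank-$d$ spherical integral under a near-critical spike.

### 1.2 Notation and organization

Let $[k]=\{1,\dots,k\}$ and $x_+=\max(x,0)$. We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean or Frobenius norm. The eigenvalues of a symmetric matrix $M$ are $\mu_1(M)\ge\mu_2(M)\ge\cdots$. Constants $c,C>0$ do not depend on $n$, and $a\asymp b$ means $cb\le a\le Cb$.

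A *weight path* is a tuple $\theta=(\theta_l)_{l\in[L]}$ of functions from $(0,1]$ to the symmetric $d\times d$ matrices. Define
$$\|\theta\|^2=\sum_{l=1}^L\int_0^1\|\theta_l(x)\|^2dx,\qquad \mathcal T(\theta,\theta')=\sum_{l=1}^L\int_0^1\theta_l(x)\otimes\theta_l'(x)\,dx .$$
The matrix $\mathcal T(\theta,\theta')$ is symmetric, of size $d^2\times d^2$.

Section 2 introduces the model and the localization results. Section 3 gives the limiting distributions and confidence sets, and Section 4 concludes. All proofs are in the Appendix.

## 2 Change point localization

### 2.1 Problem formulation

**Model 1.** The integers $d,L,K\ge1$ are fixed and known, and $n\to\infty$.

(i) The latent positions $X=(X_1,\dots,X_n)^\top$ are unknown and belong to
$$\mathcal X_n=\Big\{X\in\mathbb R^{n\times d}:X^\top X=nI_d,\ \sum_i\|X_i\|^4\le4d^2n,\ \max_i|X_i|\le2\sqrt{\log n}\Big\}.$$

(ii) The change points are $\eta_k=\lfloor T\tau_k\rfloor$, where
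$$\tau\in\mathcal H=\{\tau\in\mathbb R^K:\tau_k-\tau_{k-1}\ge\Delta_0\text{ for }k\in[K+1]\},$$
with $\tau_0=0$, $\tau_{K+1}=1$ and a fixed $0<\Delta_0<1/(K+1)$.

(iii) A nuisance parameter $w$ lies in a compact Euclidean set $\mathcal W$. This set carries a probability $\omega$ under which balls of radius $r\le1$ centred in $\mathcal W$ have mass $\asymp r^q$, where $q\ge0$. A known family $\Theta=\{\theta(\tau,w)\}$, not depending on $n$, consists of left-continuous step paths with jumps at $\tau_1,\dots,\tau_K$. It satisfies
$$C_0^{-1}\big(|\tau-\tau'|+\|w-w'\|^2\big)\le\|\theta(\tau,w)-\theta(\tau',w')\|^2\le C_0\big(|\tau-\tau'|+\|w-w'\|^2\big).\tag{1}$$

(iv) For $i<j$, $l\in[L]$ and $t\in[T]$, the edges $\mathbf A_{i,j,l}(t)$ are independent Bernoulli variables with means
$$\mathbf P_{i,j,l}(t)=p_l+\sqrt{\frac{\lambda_np_l(1-p_l)}{nT}}\;X_i^\top\theta_l(t/T)X_j .$$
The bounded sequence $\lambda_n>0$ and the densities $p_l=p_{l,n}\in(0,1/2]$ are known. With $p=\min_lp_l$, we assume $n\log^6n=o(Tp)$.

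This is a D-MRDPG without self-loops, with latent positions $(1,X_i)$ and block-diagonal weight matrices. Its squared jump sizes are $O(n/T)$, so they vanish. The next assumption normalizes the weights so that the spectral threshold is $\lambda_n=1$, and makes $\theta$ identifiable.

**Assumption 1.** There is an integer $m\ge1$ such that, for all $\theta,\theta'\in\Theta$, the eigenvalues $\mu_j$ of $\mathcal T(\theta,\theta')$ lie in $[-1,1]$ and satisfy
$$1-\mu_j\asymp\|\theta-\theta'\|^2\quad(j\le m),\qquad \mu_j\le1-c\quad(j>m).$$

**Example 1 (proportional layers).** Let $\theta_l(x)=v_l(x)I_d$. Here $v$ is the $\mathbb R^L$-valued step function with successive values $w_0,\dots,w_K$, rescaled to have unit $L^2$ norm. For unknown loadings, take $\mathcal W$ to be a closed cap of the unit sphere of $\mathbb R^{(K+1)L}$ on which consecutive blocks never coincide, with $\omega$ uniform. Then $q=(K+1)L-1$. For known loadings, take $\mathcal W$ to be one such point, so that $q=0$.

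For nearby parameters, the intervals between $\tau_k$ and $\tau_k'$ give the first term of (1), and the common parts of the segments give the second. Compactness handles the remaining pairs. Since $\mathcal T(\theta,\theta')=\{1-\|\theta-\theta'\|^2/(2d)\}I_{d^2}$, Assumption 1 holds with $m=d^2$. The example contains balanced block models with $d+1$ communities whose assortativity depends on the layer and the segment.

**Example 2 (permuted layers).** Let $K=1$ and $q=0$. Suppose that symmetric weights $V_l$, which need not commute, are replaced at the change point by $V_{\sigma(l)}$ for a permutation $\sigma$. Suppose that $\sum_lV_l\otimes V_l$ has operator norm one and has the eigenvalue one with multiplicity $m\ge1$. If $\sum_lV_l\otimes V_{\sigma(l)}$ has operator norm below one, then Weyl's inequalities give Assumption 1.

Let $\mathrm{vol}$ be the uniform probability on $\mathcal H$. Put $\pi=\mathrm{vol}\otimes\omega$ and $\pi_\tau=\delta_\tau\otimes\omega$, viewed as measures on $\Theta$. By (1), balls of radius $r\le1$ have $\pi$-mass $\asymp r^D$, where
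$$D=2K+q .$$
In the same sense, $\pi_\tau$ has dimension $q$.

Let $\nu$ be the uniform distribution on $\{X^\top X=nI_d\}$, conditioned on $\mathcal X_n$. We write $\mathbb P_{X,\theta}$ for the law of the data at fixed parameters, and $\mathbb P$ for the joint law when $(X,\theta)\sim\nu\otimes\pi$. An impossibility statement under $\mathbb P$ is also a minimax lower bound.

### 2.2 Change point localization algorithm

We use two procedures. The first is the coordinatewise median of $\tau$ under the posterior distribution $\Pi_n$ of $\theta$. The second is a scan based on signed cycles.

**Definition 1 (Cycle statistics).** Let $\xi_{ijlt}=\{\mathbf A_{i,j,l}(t)-p_l\}/\sqrt{p_l(1-p_l)}$, and define the $d\times d$ matrices
$$Y^\theta_{ij}=Y^\theta_{ji}=(nT)^{-1/2}\sum_{l,t}\xi_{ijlt}\,\theta_l(t/T).$$
For $k\ge2$, let
$$\Psi_k(\theta)=\frac1{2k}\sum_{i_1,\dots,i_k\text{ distinct}}\operatorname{tr}\big(Y^\theta_{i_1i_2}Y^\theta_{i_2i_3}\cdots Y^\theta_{i_ki_1}\big).$$
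For $k=2$, we subtract the expectation of this sum at $\lambda_n=0$.

**Algorithm 1 (Multiscale cycle scan).** The inputs are an integer $J$ and $\lambda=\lim\lambda_n\ge1$.

1. For $J<i\le2J$, let $N_i=2^{4^i}$. Take an $N_i^{-1/2}$-net of $\Theta$ with at most $CN_i^{D/2}$ points.
2. At each point $\theta$ of the $i$th net, compute $S_i(\theta)=\sum_{k=2}^{N_i}\lambda^{-k/2}\Psi_k(\theta)$.
3. If $\lambda=1$, flag $\theta$ when $S_i(\theta)\ge\frac m2\log N_i+\sqrt{\log N_i}$. If $\lambda>1$, flag it when $S_i(\theta)\ge\frac m4\log N_i$.
4. Output the change times $\widetilde\tau$ of any flagged point, or an arbitrary value if there is none. Also output the union $\widetilde{\mathcal C}$ of the cubes of radius $C_0/N_i$ around the change times of the flagged points.

For fixed $J$, the running time is polynomial in $n$ and $T$.

### 2.3 Theoretical guarantees

The relevant scale of signal strengths is
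$$\lambda_n=1+\{b+o(1)\}(\log n/n)^{1/3},\qquad b\ge0 .\tag{2}$$

**Theorem 1.** *Consider Model 1 with the weights of Example 1, and suppose that (2) holds.*

*(i) If $d^2+db^3<2D$, then $\mathbb P(|\widehat\tau-\tau|\le\epsilon_n)\to0$ for every estimator $\widehat\tau$ and every sequence $\epsilon_n\to0$.*

*(ii) If $d^2+db^3>2D$, then for every $\epsilon>0$ the posterior median satisfies*
$$\mathbb P(|\widehat\tau-\tau|\le n^{-1/3+\epsilon})\to1,$$
*while every estimator satisfies $\mathbb P(|\widehat\tau-\tau|\le n^{-1/3-\epsilon})\to0$.*

One can lower $\lambda_n$ by replacing a random fraction of the edges with fresh Bernoulli$(p_l)$ variables. Hence impossibility extends to all weaker signals, and consistency extends to all stronger ones. When $d^2<2D$, the boundary is therefore at $b=\{(2D-d^2)/d\}^{1/3}$.

The correction decays slowly. For $d=K=1$ and $L=4$ with unknown loadings, it equals $(17\log n/n)^{1/3}$, which is about $0.92$ at $n=100$.

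**Theorem 2.** *Consider Model 1 under Assumption 1, with $\lambda_n\to\lambda\in(0,\infty)$.*

*(i) Suppose that $\lambda<1$, or that $\lambda_n\le1$ and $m<2D$. Then the conclusion of Theorem 1(i) holds.*

*(ii) Suppose that $\lambda>1$, or that $\lambda=1$ and $m\ge2D$. Then for every $\epsilon>0$ there is a $J$ such that Algorithm 1 satisfies*
$$\limsup_{n\to\infty}\ \sup_{X\in\mathcal X_n,\,\theta\in\Theta}\mathbb P_{X,\theta}(|\widetilde\tau-\tau|>\epsilon)\le\epsilon .$$

Letting $J$ grow slowly gives a consistent estimator. At $\lambda_n=1$, consistent localization is thus possible if and only if $m\ge4K+2q$.

## 3 Limiting distributions

For $0<u<1$, define
$$\Gamma_u(\theta,\theta')=\sum_{k\ge2}\frac{u^k}{2k}\operatorname{tr}\mathcal T(\theta,\theta')^k=-\frac12\log\det\{I-u\mathcal T(\theta,\theta')\}-\frac u2\operatorname{tr}\mathcal T(\theta,\theta').$$
Each term of the series is a covariance kernel, by Lemma 7. Let $G_u$ be centred Gaussian fields with these covariances and with independent increments in $u$. Each has a continuous version by Dudley's criterion, because $\Gamma_u$ is Lipschitz and $\Theta$ has polynomial covering numbers. Put
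$$\mathcal M_u(d\theta)=\exp\{G_u(\theta)-\Gamma_u(\theta,\theta)/2\}\,\pi(d\theta).$$

Along $u=1-2^{-j}$, this measure-valued martingale converges almost surely to a measure $\mathcal M_1$. By Assumption 1,
$$\Gamma_1(\theta,\theta')=m\log(1/\|\theta-\theta'\|)+O(1).$$
So $\mathcal M_1$ is a Gaussian multiplicative chaos (Kahane, 1985) with parameter $\sqrt m$ on a space of dimension $D$. In Example 1 this parameter is the latent dimension $d$.

**Definition 2.** The signal is *weak in dimension $D'$* if one of the following holds.

(a) $\lambda_n\to\lambda\in(0,1)$.

(b) $\lambda_n\le1$, $\lambda_n\to1$ and $m<2D'$.

(c) The weights are those of Example 1, (2) holds and $d^2+db^3<2D'$.

**Theorem 3.** *Consider Model 1 under Assumption 1. Suppose that the signal is weak in dimension $D$, and let $\lambda=\lim\lambda_n$. Then $\mathbb E\mathcal M_\lambda=\pi$. Almost surely, $\mathcal M_\lambda$ has full support and its $\tau$-marginal has no atoms. For every bounded continuous function $f$ of a point of $\Theta$ and a probability on $\Theta$,*
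$$\mathbb Ef(\theta,\Pi_n)\longrightarrow\mathbb E\int_\Theta f\Big(\vartheta,\frac{\mathcal M_\lambda}{\mathcal M_\lambda(\Theta)}\Big)\mathcal M_\lambda(d\vartheta).$$

In words, the posterior converges without rescaling to the normalized chaos, under the law biased by its total mass. The true parameter behaves as one draw from this random measure. The limit is the same for every $b$ below the boundary of Theorem 1.

### 3.1 Confidence set construction

Let $\widehat f$ be the posterior density of $\tau$ with respect to $\mathrm{vol}$. The coverage of a data-dependent set $\widehat{\mathcal C}\subset\mathcal H$ is $\mathbb P(\tau\in\widehat{\mathcal C})$.

**Theorem 4.** *Consider Model 1 under Assumption 1.*

*(i) Suppose that the weights are those of Example 1 and that (2) holds. Let*
$$\chi=\min\Big\{\frac{(d^2+db^3-2q)_+}{12},\ \frac K3\Big\}.$$
*For every $\epsilon>0$, the set $\{\widehat f\ge n^{\chi-\epsilon}\}$ has volume at most $n^{-\chi+\epsilon}$ and coverage tending to one. Every set of volume at most $n^{-\chi-\epsilon}$ has coverage tending to zero.*

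*(ii) If the signal is weak in dimension $q$, then every set of volume at most $\epsilon_n\to0$ has coverage tending to zero.*

*(iii) If $\lambda_n\to1$ and $m\ge2q$, then for every $\epsilon>0$ there is a $J$ such that Algorithm 1 satisfies*
$$\liminf_{n\to\infty}\ \inf_{X\in\mathcal X_n,\,\theta\in\Theta}\mathbb P_{X,\theta}\{\tau\in\widetilde{\mathcal C},\ \mathrm{vol}(\widetilde{\mathcal C})\le\epsilon\}\ge1-\epsilon .$$

At $\lambda_n=1$, Theorems 2 and 4 give three phases.

| Range | Confidence sets of vanishing volume | Consistent estimators |
|---|---|---|
| $m<2q$ | no | no |
| $2q\le m<2q+4K$ | yes | no |
| $m\ge2q+4K$ | yes | yes |

All three occur in Example 1 with $K=L=1$ and unknown loadings, for $d=1$, $d=2$ and $d\ge3$ respectively. When $d=2$, a set containing a fraction $n^{-1/6+o(1)}$ of the time axis covers the change point with probability tending to one. Yet every interval of length $o(T)$ has coverage tending to zero.

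## 4 Conclusion

At the spectral threshold, inference on change points in Model 1 is governed by a log-correlated field. For proportional layers this gives the exact localization boundary, the error exponent $1/3$ just above it, and the volume exponent of optimal confidence sets.

Several limitations remain. First, we keep $d,L,K$ fixed, take $p_l$ and $\lambda_n$ as known, and require $Tp\gg n\log^6n$. Second, Theorems 1 and 4(i) are proved only for Example 1. Their upper bounds are averaged over the prior and use the posterior, which we do not know how to compute efficiently. Algorithm 1 has uniform guarantees, but its polynomial running time is far from practical. Lastly, we do not treat the equality $d^2+db^3=2D$ with $b>0$, or the optimal error beyond the scale (2).

## Appendix

Theorem 3 is proved in Appendix A, and Theorems 1, 2 and 4 in Appendix B. The auxiliary lemmas, whose proofs do not use the theorems, are in Appendix C. Throughout, $n$ is sufficiently large.

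Index the observations by $e=(i,j,l,t)$ with $i<j$. Define the vector $a=a(X,\theta)$ by
$$a_e=(nT)^{-1/2}X_i^\top\theta_l(t/T)X_j .$$
On $\mathcal X_n\times\Theta$ we have $|a_e|\le C\alpha_n$, where $\alpha_n=\log n/\sqrt{nT}$. For a finite measure $\varpi$ on $\Theta$, put
$$Z^{\mathbf A}(\varpi)=\iint\prod_e\big(1+\sqrt{\lambda_n}\,a_e\xi_e\big)\,d\nu\,d\varpi .$$
This is the mixture likelihood ratio against the law $\mathbb P_0$ with $\lambda_n=0$. In particular, $\widehat f(\tau)=Z^{\mathbf A}(\pi_\tau)/Z^{\mathbf A}(\pi)$.

We also use a Gaussian model. Under $P$, let $B_u$ be a standard Brownian motion with coordinates indexed by $e$, and let $\mathcal F_u$ be its filtration. Put
$$\ell_u=\exp\{\langle a,B_u\rangle-u\|a\|^2/2\},\qquad\Lambda_u(\theta)=\int\ell_u\,d\nu,\qquad Z_u(\varpi)=\int\Lambda_u\,d\varpi .$$
These are martingales in $u$. We omit the subscript when $u=\lambda_n$. Let $P_\theta=\Lambda(\theta)\cdot P$, and let $P_\varpi=Z(\varpi)\cdot P$ for a probability $\varpi$.

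For two parameter values, write $r=\|\theta-\theta'\|$ and $\rho=\langle a(X,\theta),a(X',\theta')\rangle$. Let $E_\nu$ average over independent $X,X'\sim\nu$. For $u\le u'$,
$$E\{\Lambda_{u'}(\theta)\Lambda_{u'}(\theta')\mid\mathcal F_u\}=E_\nu\{\ell_u\ell_u'e^{(u'-u)\rho}\},\qquad E(\ell_u\ell_u')=e^{u\rho}.\tag{3}$$
Under (2), we set $\iota=(d^2+db^3)/12$ and $r_n=n^{-1/6}\log n$.

## A Proof of Theorem 3

Let $(\varpi,D')$ be $(\pi,D)$ or $(\pi_\tau,q)$, and suppose that the signal is weak in dimension $D'$. In Steps 1–3, $\mathcal M_u$ is built on $\varpi$, and $\phi:\Theta\to[0,1]$ is continuous with $\int\phi\,d\varpi>0$. Convergence in law holds jointly for finitely many such $\phi$.

**Step 1. Below the threshold.** We show that $u_n\to u\in(0,1)$ implies $Z_{u_n}(\phi\varpi)\Rightarrow\mathcal M_u(\phi)$ under $P$. The argument is the cycle conditioning of Janson (1995).

Compute the cycle statistics from $B_{u_n}/\sqrt{u_n}$, and fix $\theta_1,\dots,\theta_R$. Along a subsequence, the variables $\Lambda_{u_n}(\theta_i)$ and $\Psi_k(\theta_i)$ converge jointly in law, to $\Lambda_i$ and $H_k(\theta_i)$. By Lemma 7, the $H_k$ are Gaussian, and $\sum_ku^{k/2}H_k$ has the law of $G_u$. Put
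$$\Lambda_i^*=\exp\Big\{\sum_{k\ge2}u^{k/2}H_k(\theta_i)-\Gamma_u(\theta_i,\theta_i)/2\Big\}.$$

The likelihood ratios are bounded in $L^2$ by Lemma 6. So Lemma 7, applied under the alternative, shows that tilting by $\Lambda_i$ shifts each $H_k(\theta_i)$ by $u^{k/2}$ times its variance. Tilting by $\Lambda_i^*$ has the same effect. Therefore $E\{\Lambda_i\mid(H_k(\theta_i))_k\}=\Lambda_i^*$. Lemma 6(iii) and Fatou's lemma give
$$E\Lambda_i^2\le e^{\Gamma_u(\theta_i,\theta_i)}=E(\Lambda_i^*)^2 .$$
Hence $\Lambda_i=\Lambda_i^*$, which proves finite-dimensional convergence.

Now draw the $\theta_i$ independently from $\varpi$. The average $R^{-1}\sum_i\phi(\theta_i)\Lambda_{u_n}(\theta_i)$ approximates $Z_{u_n}(\phi\varpi)$ with mean square error at most $C_u/R$. The same holds in the limit, which proves the claim.

**Step 2. Passing to the threshold.** In cases (b) and (c) of Definition 2, we show that
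$$\lim_{u\uparrow1}\limsup_{n\to\infty}E|Z(\phi\varpi)-Z_u(\phi\varpi)|=0 .\tag{4}$$
In both cases $m<2D'$. Choose $\gamma\in(m/2,D')$, and take the events $\mathcal G_\theta$ of Lemma 8 with parameter $M$. In case (c), intersect them with $\{\Lambda(\theta)\le n^{\iota+\epsilon}\}$, where $\iota+\epsilon<D'/6$. Define $\widetilde Z(d\theta)=1_{\mathcal G_\theta}\Lambda(\theta)\varpi(d\theta)$.

By Lemmas 8 and 10(i), for every measurable $\mathcal R\subset\Theta^2$,
$$E\{Z(\varpi)-\widetilde Z(\Theta)\}\le CM^{-s}+o(1),\qquad E\widetilde Z^{\otimes2}(\mathcal R)\le CM\iint_{\mathcal R}r^{-\gamma}d\varpi\,d\varpi+o(1).\tag{5}$$
In case (c), the pairs with $r<r_n$ contribute at most $Cn^{\iota+\epsilon}r_n^{D'}=o(1)$, and Lemma 8 covers all other pairs. Note that $r^{-\gamma}$ is integrable.

Fix $u\in[1/2,1)$ and $\delta>0$. Write $z=Z_u(\phi\varpi)$ and $V=E\{\widetilde Z(\phi)\mid\mathcal F_u\}$. Then $0\le V\le z$ and $E(z-V)\le CM^{-s}+o(1)$. Dropping the truncation for pairs with $r>\delta$ and using (3), we get
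$$\operatorname{Var}\{\widetilde Z(\phi)\mid\mathcal F_u\}\le E\{\widetilde Z^{\otimes2}(r\le\delta)\mid\mathcal F_u\}+(z^2-V^2)+\mathrm{Err},$$
where
$$\mathrm{Err}=\iint_{r>\delta}E_\nu\{\ell_u\ell_u'|e^{(\lambda_n-u)\rho}-1|\}\,d\varpi\,d\varpi .$$

For every $\zeta>0$, the mean value theorem gives
$$|e^{\lambda_n\rho}-e^{u\rho}|\le(\lambda_n-u)\{1+\zeta^{-1}e^{(\lambda_n+\zeta)\rho}\}.$$
Taking $\zeta=c_1\delta^2/2$ in Lemma 6(ii) yields $E\,\mathrm{Err}\le C_\delta(\lambda_n-u)$. By the Cauchy–Schwarz inequality, $E(z^2-V^2)^{1/2}\le\{2E(z-V)\}^{1/2}$. Since $E|\widetilde Z(\phi)-V|$ is at most the expected conditional standard deviation, the upper limit in (4) is at most
$$CM^{-s/2}+(CM\delta^{D'-\gamma})^{1/2}+\{C_\delta(1-u)\}^{1/2}.$$
Let $u\uparrow1$, then $\delta\downarrow0$, then $M\to\infty$. This proves (4).

**Step 3. Returning to the network.** Steps 1 and 2 give $Z(\phi\varpi)\Rightarrow\mathcal M_\lambda(\phi)$ in all three cases. These variables are uniformly integrable, being arbitrarily close in $L^1$ to $L^2$-bounded ones. Hence $E\mathcal M_\lambda(\phi)=\int\phi\,d\varpi$.

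Each $G_u$ with $u<1$ is bounded. So $\{\mathcal M_1(\phi)>0\}$ is a tail event of the increments of $G$. It follows that $\mathcal M_\lambda(\phi)>0$ almost surely, which gives full support.

Lemma 5 now yields $Z^{\mathbf A}(\phi\varpi)\Rightarrow\mathcal M_\lambda(\phi)$ under $\mathbb P_0$. The means also converge, so
$$Z^{\mathbf A}(\varpi)\text{ is uniformly integrable under }\mathbb P_0 .\tag{6}$$

Take $\varpi=\pi$, and let $\mathcal Z_n$ be the random measure $\phi\mapsto Z^{\mathbf A}(\phi\pi)$. We have shown that $\mathcal Z_n\Rightarrow\mathcal M_\lambda$. By Bayes' formula,
$$\mathbb Ef(\theta,\Pi_n)=\mathbb E_0\int f\{\vartheta,\mathcal Z_n/\mathcal Z_n(\Theta)\}\,\mathcal Z_n(d\vartheta).$$
The integral is continuous in $\mathcal Z_n$ and bounded by $\|f\|_\infty\mathcal Z_n(\Theta)$. So (6) gives the stated limit.

**Step 4. Absence of atoms.** For $\epsilon>0$, choose finitely many functions $\phi_i$ as above with two properties. Every set $\{|\tau-c|\le\epsilon\}$ lies in some $\{\phi_i=1\}$, and $\tau$ varies by at most $6\epsilon$ on the support of each $\phi_i$. Then
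$$\max_i\widetilde Z(\phi_i)^2\le\widetilde Z^{\otimes2}(|\tau-\tau'|\le6\epsilon).$$
The bounds (5) also hold in case (a), with no truncation and $\gamma=0$. Therefore
$$E\max_i\mathcal M_\lambda(\phi_i)\le CM^{-s}+\Big(CM\iint_{|\tau-\tau'|\le6\epsilon}r^{-\gamma}d\pi\,d\pi\Big)^{1/2}.\tag{7}$$
This tends to zero as $\epsilon\downarrow0$ and then $M\to\infty$. So the $\tau$-marginal has no atoms. ∎

## B Proofs of Theorems 1, 2 and 4

### B.1 Proofs of Theorems 1(i), 2(i) and 4(ii)

In Theorems 1(i) and 2(i), the signal is weak in dimension $D$. With the functions of Step 4, every estimator satisfies
$$\mathbb P(|\widehat\tau-\tau|\le\epsilon)\le\mathbb E_0\max_iZ^{\mathbf A}(\phi_i\pi)\longrightarrow E\max_i\mathcal M_\lambda(\phi_i),$$
by (6). Both statements now follow from (7).

For Theorem 4(ii), a set of volume at most $\epsilon_n$ has coverage
$$\mathbb E_0\int_{\widehat{\mathcal C}}Z^{\mathbf A}(\pi_\tau)\,d\mathrm{vol}\le M\epsilon_n+\int\mathbb E_0\big[Z^{\mathbf A}(\pi_\tau)1\{Z^{\mathbf A}(\pi_\tau)>M\}\big]d\mathrm{vol}.$$
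Take $M=\epsilon_n^{-1/2}$. The last integrand is at most one, and it tends to zero for each $\tau$ by (6). ∎

### B.2 Proofs of Theorems 4(i) and 1(ii)

Apply Lemma 10(ii) to $\pi$ and to each $\pi_\tau$, and transfer the result by Lemma 5. At the true $\tau$,
$$\frac{\log\widehat f(\tau)}{\log n}\longrightarrow(\iota-q/6)_+-(\iota-D/6)_+=\chi\quad\text{in }\mathbb P\text{-probability}.$$
So $\{\widehat f\ge n^{\chi-\epsilon}\}$ has coverage tending to one. Its volume is at most $n^{-\chi+\epsilon}$ because $\widehat f$ integrates to one. Conversely, a set of volume at most $n^{-\chi-\epsilon}$ has coverage at most
$$\mathbb P\{\widehat f(\tau)>n^{\chi+\epsilon/2}\}+n^{-\epsilon/2}\to0 .$$
This proves Theorem 4(i).

In Theorem 1(ii) we have $\iota>D/6$, so $\chi=K/3$. The lower bound follows by applying Theorem 4(i) to a cube around $\widehat\tau$.

For the upper bound, take $0<\epsilon<1/6$, and let $F=\{\theta':\|\theta'-\theta\|\ge n^{-1/6+\epsilon}\}$. Lemma 8 with $M=\log n$ gives $P_\theta(\mathcal G_\theta)\to1$ and
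$$E_\theta\{1_{\mathcal G_\theta}Z(1_F\pi)\}\le CM\int_Fr^{-\gamma}d\pi\le n^{(1/6-\epsilon)(\gamma-D)_++o(1)},$$
uniformly in $\theta$. Since $\iota\ge d^2/12$ and $\iota>D/6$, this exponent is strictly below $\iota-D/6$ when $\gamma$ is close to $d^2/2$.

By Lemma 10(ii), $Z(1_F\pi)/Z(\pi)\to0$ in probability. Lemma 5 then gives $\Pi_n(F)\to0$ in $\mathbb P$-probability. By (1), the posterior median is within $C_0n^{-1/3+2\epsilon}$ of $\tau$ with probability tending to one. Since $\epsilon$ is arbitrary, the result follows. ∎

### B.3 Proofs of Theorems 2(ii) and 4(iii)

**Step 1. Reduction to a Gaussian vector.** Let $\theta^*$ be the true path, and put
$$\Gamma^N(\theta,\theta')=\sum_{k=2}^N\frac1{2k}\operatorname{tr}\mathcal T(\theta,\theta')^k .$$
For fixed $J$, the algorithm uses finitely many statistics, each with positive limiting variance. By Lemma 7 and compactness of $\Theta$, the probability of each pattern of flags differs by $o(1)$, uniformly in $(X,\theta^*)$, from its value in the Gaussian limit.

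In that limit, $S_i(\theta)$ has mean $\Gamma^{N_i}(\theta,\theta^*)$. For $\lambda=1$, its covariance with $S_{i'}(\theta')$ is $\Gamma^{\min(N_i,N_{i'})}(\theta,\theta')$. For $\lambda>1$, its variance is bounded. We work with this Gaussian vector.

The sum $\sum_{k=2}^Nx^k/k$ is bounded uniformly in $N$ on $[-1,1-c]$. It equals $\log N+O(1)$ on $[1-C/N,1]$. Assumption 1 therefore gives
$$\Gamma^N(\theta,\theta')=\frac m2\log N+O(1)\ \text{ if }r\le N^{-1/2},\qquad|\Gamma^N(\theta,\theta')|\le C_\delta\ \text{ if }r>\delta .\tag{8}$$

**Step 2. A nearby point is flagged.** Let $\lambda=1$, and let $\theta_i$ be a point of the $i$th net within $N_i^{-1/2}$ of $\theta^*$. For large $J$, (8) shows that $\theta_i$ is flagged whenever $S_i(\theta_i)$ exceeds its mean by two standard deviations.

These $J$ events have the same positive probability. For $i<i'$, the correlation of the two statistics is at most $C(\log N_i/\log N_{i'})^{1/2}=C2^{i-i'}$ in absolute value. By Gebelein's inequality, functions of two jointly Gaussian variables are no more correlated than the variables themselves. So the same bound holds for the indicators. By Chebyshev's inequality, some $\theta_i$ is flagged with probability at least $1-C/J$. On this event, $\tau\in\widetilde{\mathcal C}$.

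**Step 3. Distant points are rarely flagged.** Let $\lambda=1$ and $\|\theta-\theta^*\|>\delta$. By (8), $Ee^{S_i(\theta)}\le C_\delta N_i^{m/4}$. So $\theta$ is flagged with probability at most $C_\delta N_i^{-m/4}e^{-\sqrt{\log N_i}}$.

If $m\ge2D$, the expected number of distant flagged points tends to zero as $J\to\infty$. Then $|\widetilde\tau-\tau|\le C_0\delta^2$ with probability tending to one.

If $m\ge2q$, the cubes around distant flagged points have expected total volume at most
$$C_\delta\sum_{i>J}N_i^{D/2-K-m/4}e^{-\sqrt{\log N_i}}\to0,$$
because $D/2-K=q/2$. All other cubes lie within $C_0(\delta^2+N_{J+1}^{-1})$ of $\tau$. Choosing $\delta$ small and then $J$ large proves both statements for $\lambda=1$.

For $\lambda>1$, the variances are bounded. So (8) shows that $\theta_{J+1}$ is flagged with probability tending to one as $J\to\infty$, while a distant point is flagged with probability at most $e^{-c\log^2N_i}$. A union bound completes the proof. ∎

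## C Additional results

**Lemma 5 (Gaussian comparison).** *Let $\varpi_1,\dots,\varpi_R$ be non-zero finite measures on $\Theta$, with $R$ fixed. Let $f$ have bounded derivatives of orders one to three. Generate both models with no signal, or both with the same $(X^*,\theta^*)\in\mathcal X_n\times\Theta$. Then*
$$\big|\mathbb Ef\big((\log Z^{\mathbf A}(\varpi_j))_j\big)-Ef\big((\log Z(\varpi_j))_j\big)\big|\le C_f\Big(\frac{n\log^6n}{Tp}\Big)^{1/2}.$$
*The constant depends on $f$ only through these derivative bounds. It does not depend on the measures or on $(X^*,\theta^*)$.*

*Proof.* We use Lindeberg replacement, as in Chatterjee (2005). Put $\tilde a=\sqrt{\lambda_n}a$ and $g=B_{\lambda_n}/\sqrt{\lambda_n}$. One coordinate at a time, replace the factor $1+\tilde a_e\xi_e$ by $\exp(\tilde a_eg_e-\tilde a_e^2/2)$.

Condition on the other coordinates. The $e$th factor adds $y_j=\log\langle\text{factor}\rangle_j$ to the $j$th logarithm, where $\langle\cdot\rangle_j$ is a probability average not involving coordinate $e$. Let $x_j=\langle\tilde a_e\rangle_j$ and $\varepsilon=\alpha_n^3p^{-1/2}$.

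In the Bernoulli case, $y_j=\log(1+x_j\xi_e)$ with $|x_j\xi_e|\le C\alpha_np^{-1/2}\to0$. Moreover,
$$E\xi_e=\tilde a_e^*,\qquad E\xi_e^2=1+O(\alpha_np^{-1/2}),\qquad E|\xi_e|^3=O(p^{-1/2}).$$
In the Gaussian case, $g_e\sim N(\tilde a_e^*,1)$ and
$$y_j=x_jg_e-\tfrac12\langle\tilde a_e^2\rangle_j+\tfrac12(\langle\tilde a_e^2\rangle_j-x_j^2)g_e^2+O\{\alpha_n^3(1+|g_e|)^3\}.$$
In both cases, therefore,
$$Ey_j=\tilde a_e^*x_j-x_j^2/2+O(\varepsilon),\qquad Ey_jy_k=x_jx_k+O(\varepsilon),\qquad E|y_j|^3=O(\varepsilon).$$
By Taylor's formula, each of the $O(n^2T)$ replacements costs $O(\varepsilon)$. ∎

**Lemma 6 (Second moments).** *There is a $c_1>0$, with $c_1r^2\le1/2$ on $\Theta^2$, such that the following hold.*

*(i) For $0\le u<1$, $E_\nu e^{u\rho}\le C(1-u)^{-m/2}$.*

*(ii) For $r>0$ and $0\le u\le1+c_1r^2$, $E_\nu e^{u\rho}\le Cr^{-m}$.*

*(iii) If $u_n\to u<1$, then $E_\nu e^{u_n\rho}\to e^{\Gamma_u(\theta,\theta')}$.*

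*Proof.* Before conditioning, $X$ has the law of $G(G^\top G/n)^{-1/2}$ for a standard Gaussian $n\times d$ matrix $G$. Thus $n^{-1}\sum_i\|X_i\|^4\to d(d+2)<4d^2$ in probability. Each entry exceeds $2\sqrt{\log n}$ in absolute value with probability at most $2n^{-2}$. So $\mathcal X_n$ has probability tending to one.

Let $z_i=X_i\otimes X_i'$ and $S=n^{-1/2}\sum_iz_i$. Then $\|S\|^2\le dn$ and $n^{-1}\sum_i\|z_i\|^2\le4d^2$. The Riemann sums for $\mathcal T=\mathcal T(\theta,\theta')$ have error $O(1/T)$, so
$$\rho=\tfrac12S^\top\mathcal TS-\tfrac1{2n}\sum_iz_i^\top\mathcal Tz_i+O(n/T)=\tfrac12S^\top\mathcal TS+O(1).$$

Before conditioning, $R=X^\top X'/n$ is distributed as a $d\times d$ block of a uniform orthogonal matrix. Its density is proportional to $\det(I-R^\top R)^{(n-2d-1)/2}$ on the contractions (Eaton, 1989, Chapter 7). Integrating over $\|R\|\le n^{-1/2}$ shows that the normalizing factor is $O(n^{d^2/2})$. Also $\det(I-R^\top R)\le e^{-\|R\|^2}$ and $\|R\|^2\le d$. Hence the density of $S=\sqrt n\operatorname{vec}R$ is at most $Ce^{-\|S\|^2/2}$, and this remains true after conditioning. Therefore
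$$E_\nu e^{u\rho}\le C\det(I-u\mathcal T)^{-1/2}\qquad\text{if }0\le u\le2\text{ and }u\mu_1<1 .$$

Assumption 1 now gives (i). For (ii), choose $c_1$ with $c_1r^2\le\{1-(\mu_1)_+\}/2$ on $\Theta^2$. Then $1-u\mu_j\ge\{1-(\mu_j)_+\}/2$ for all $j$.

For (iii), the Gaussian representation gives $S\Rightarrow N(0,I)$, and $n^{-1}\sum_iz_iz_i^\top\to I$ in probability. Part (i), with a slightly larger $u$, supplies uniform integrability. ∎

**Lemma 7 (Cycles).** *Let the data have parameters $X_n\in\mathcal X_n$, $\theta_n^*\to\theta^*$ and $\lambda_n\to\lambda\ge0$. They may be the variables $\xi_e$ or independent $N(\sqrt{\lambda_n}a_e^*,1)$ variables. Any finite family of statistics $\Psi_k(\theta)$ converges jointly to a Gaussian family $H_k(\theta)$ with*
$$EH_k(\theta)=\frac{\lambda^{k/2}}{2k}\operatorname{tr}\mathcal T(\theta,\theta^*)^k,\qquad\operatorname{Cov}\{H_k(\theta),H_{k'}(\theta')\}=\frac{1\{k=k'\}}{2k}\operatorname{tr}\mathcal T(\theta,\theta')^k .$$

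*Proof.* Write $Y_{ij}^\theta=\bar Y_{ij}^\theta+\zeta_{ij}^\theta$, where $\bar Y$ is the mean. Then $\|\bar Y^\theta_{ij}\|\le C\log n/n$. The variables $\sqrt n\zeta_{ij}$ are independent over pairs. Since $Tp\to\infty$, they have bounded moments of every order and vanishing fourth cumulants. Also $nE(\zeta_{ij}^\theta\otimes\zeta_{ij}^{\theta'})\to\mathcal T(\theta,\theta')$. All of this holds uniformly in $i,j$. Expand each product in $\Psi_k$ into three kinds of terms.

*Terms containing only $\bar Y$.* Allowing repeated indices changes their sum by $O(n^{-1}\log^kn)$. Since $X^\top X=nI_d$,
$$\sum_{i_1,\dots,i_k}\prod_{s=1}^kX_{i_s}^\top V_sX_{i_{s+1}}=n^k\operatorname{tr}(V_1\cdots V_k),\qquad i_{k+1}=i_1 .$$
So these terms converge to the stated mean.

*Mixed terms.* Suppose that the noise factors occupy $s<k$ edges forming $c\ge1$ disjoint paths. There are $O(n^{s+c})$ such edge sets, and different sets give orthogonal terms. For each set, the noise product has second moment $O(n^{-s})$, and its total coefficient is $O(n^{-c}\log^kn)$. The sum thus has second moment $O(n^{-c}\log^{2k}n)\to0$.

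*Terms containing only $\zeta$.* For $k=2$, the centring differs from the true mean of these terms by $O(n\alpha_np^{-1/2})=o(1)$. We may therefore regard a 2-cycle as a centred doubled edge.

In a joint moment, a tuple of cycles contributes only if every edge lies in at least two of them. Every vertex then lies in at least two cycles. If the total length is $\ell$, there are $v\le\ell/2$ vertices, and tuples of this shape contribute $O(n^{v-\ell/2})$. Equality $v=\ell/2$ forces each vertex into exactly two cycles. Adjacent vertices then lie in the same two, so the tuple consists of vertex-disjoint pairs of identical cycles. The limiting moments therefore obey Wick's formula.

For $k\ge3$ there are $(1+o(1))n^k/(2k)$ cycles. Each contributes $n^{-k}\{\operatorname{tr}\mathcal T(\theta,\theta')^k+o(1)\}$ to the covariance. For $k=2$ the covariance is $\frac14\binom n2\cdot2n^{-2}\{\operatorname{tr}\mathcal T(\theta,\theta')^2+o(1)\}$. ∎

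**Lemma 8 (Truncation).** *Let $\gamma>m/2$. There are $s,C,C_1>0$ such that, for every $M\ge1$, there are events $\mathcal G_\theta\in\mathcal F_{\lambda_n}$ with*
$$P_\theta(\mathcal G_\theta^c)\le CM^{-s},\qquad E\{1_{\mathcal G_\theta}\Lambda(\theta)\Lambda(\theta')\}\le CMr^{-\gamma}.$$
*The second bound holds whenever $r>0$ and $r^2\ge C_1(\lambda_n-1)_+$.*

*Proof.* **Step 1. Fractional moments.** Theorem 1 of W.-K. Chen (2023) states the following. If $F$ is convex, $g$ is a standard Gaussian vector and $Ee^{xF(g)}<\infty$ for all $x>0$, then $\Phi(x)=x^{-1}\log Ee^{xF(g)}$ is convex.

Apply this to $F=\log\Lambda_u(\theta)$, which is convex and Lipschitz in $B_u$. Since $\Phi(1)=0$, we have $\Phi(1+s)\le s\Phi(2)$ for $s\in(0,1)$. With (3) and Lemma 6(i), this gives, for $u<1$,
$$E\Lambda_u(\theta)^{1+s}\le\{E\Lambda_u(\theta)^2\}^{s(1+s)/2}\le C(1-u)^{-ms(1+s)/4}.$$

Choose $\gamma'\in(m/2,\gamma)$ and $s\in(0,1)$ with $m(1+s)/2<\gamma'$. Put $u_j=\min(1-2^{-j},\lambda_n)$, and define
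$$\mathcal G_\theta=\{\Lambda_{u_j}(\theta)\le M2^{\gamma'j/2}\text{ for all }j\ge1\}.$$
The martingale property and Markov's inequality give
$$P_\theta(\mathcal G_\theta^c)\le\sum_j(M2^{\gamma'j/2})^{-s}E\Lambda_{u_j}(\theta)^{1+s}\le CM^{-s}.$$

**Step 2. The truncated second moment.** Choose $Q>1$ with $\gamma'+m/Q\le\gamma$, and put $C_1=2Q/c_1$. Let $j$ be the smallest integer with $2^{-j}\le c_1r^2/(2Q)$, and let $u=u_j$. Then $2^j\le Cr^{-2}$ and $Q(\lambda_n-u)\le c_1r^2$.

Let $\mathcal E=\{\Lambda_u(\theta)\le M2^{\gamma'j/2}\}$, which contains $\mathcal G_\theta$. Use (3), and then Hölder's inequality for the measure $\ell_u\ell_u'\,dP\,d\nu\,d\nu$. This gives
$$E\{1_{\mathcal E}\Lambda(\theta)\Lambda(\theta')\}\le\big[E\{1_{\mathcal E}\Lambda_u(\theta)\Lambda_u(\theta')\}\big]^{1-1/Q}\big[E_\nu e^{\{u+Q(\lambda_n-u)\}\rho}\big]^{1/Q}.$$
The first factor is at most $CMr^{-\gamma'}$, since $E\Lambda_u(\theta')=1$. The second is at most $Cr^{-m/Q}$ by Lemma 6(ii). ∎

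For the next lemma, let $W$ be an $n\times n$ matrix from the Gaussian orthogonal ensemble (GOE), with off-diagonal variance $1/n$. Let $dV$ be the uniform probability on $n\times d$ matrices with orthonormal columns. The likelihood ratio of $W+\beta VV^\top$ against $W$ is
$$\mathcal L_\beta(Y)=\int\exp\Big\{\frac{n\beta}2\operatorname{tr}(V^\top YV)-\frac{dn\beta^2}4\Big\}dV .$$

**Lemma 9 (Spherical integral).** *Let $h=(\log n/n)^{1/3}$ and $x\ge0$. Let $\beta$ and $\beta'$ both be of the form $1+\{x+o(1)\}h$. If $Y=W+\beta'UU^\top$ for a deterministic $U$ with $U^\top U=I_d$, then*
$$\frac{\log\mathcal L_\beta(Y)}{\log n}\longrightarrow\frac{d^2}{12}+\frac{2dx^3}3\quad\text{in probability}.$$

*Proof.* We use two known facts. First, $\mu_i(W)=2+O_p(n^{-2/3})$ for fixed $i$ (Ramírez, Rider and Virág, 2011). Second, Theorem 1 of Johnstone et al. (2020) gives, for $0\le\sigma\ll\log^2n$,
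$$\log|\det(2+\sigma n^{-2/3}-W)|=\frac n2+\sigma n^{1/3}-\frac23\sigma^{3/2}-\frac16\log n+O_p(\sqrt{\log n}).$$
For fixed $y>0$, put $z_y=2+y^2h^2$ and $R_y=(z_y-W)^{-1}$. Then $R_y$ is positive definite with probability tending to one. Since $nh^3=\log n$,
$$\log\det(z_y-W)=\frac n2+ny^2h^2-\Big\{\frac23y^3+\frac16+o_p(1)\Big\}\log n .\tag{9}$$

**Step 1. The top of the spectrum.** The left side of (9) is concave in $y^2$, so the convergence in (9) passes to derivatives. This gives
$$n^{-1}\operatorname{tr}R_y=1-\{y+o_p(1)\}h .$$
The inequality $(z_y-z_{y/2})\operatorname{tr}R_y^2\le\operatorname{tr}R_{y/2}-\operatorname{tr}R_y$ then gives $\operatorname{tr}R_y^2=O_p(n/h)=o_p(n^2h^2)$.

By rotation invariance, $U^\top R_yU=n^{-1}(\operatorname{tr}R_y)I_d+O_p\{n^{-1}(\operatorname{tr}R_y^2)^{1/2}\}$. Therefore
$$I_d-\beta'U^\top R_yU=(y-x)hI_d+o_p(h).\tag{10}$$
The matrix in (10) has as many negative eigenvalues as $z_y-Y$. Combining this with the interlacing inequalities $\mu_i(W)\le\mu_i(Y)\le\mu_{i-d}(W)$, we obtain
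$$\mu_i(Y)=2+\{x^2+o_p(1)\}h^2\quad(i\le d),\qquad\mu_{d+1}(Y)=2+o_p(h^2).$$
From now on fix $y>x$, and write $z=z_y$. By (10),
$$\log\det(z-Y)=\log\det(z-W)-\{d/3+o_p(1)\}\log n .\tag{11}$$

**Step 2. A density formula.** Let $A=n\beta(z-Y)$, and let $G$ have $d$ independent $N(0,A^{-1})$ columns. By the polar Jacobian (Muirhead, 1982, Theorem 2.1.14), $G^\top G$ has a continuous density $f_A$ on the positive definite matrices, with
$$f_A(I_d)=c_{n,d}\det(A)^{d/2}\int e^{-\operatorname{tr}(V^\top AV)/2}dV .$$
Dividing by the same formula for $A=nI_n$ yields
$$\log\mathcal L_\beta(Y)=\frac d2\Big\{n\Big(\beta z-1-\log\beta-\frac{\beta^2}2\Big)-\log\det(z-Y)\Big\}+\log\frac{f_A(I_d)}{f_{nI}(I_d)}.\tag{12}$$
Stirling's formula gives $f_{nI}(I_d)\asymp n^{d(d+1)/4}$. By (9), (11) and Taylor expansion, the first term of (12), divided by $\log n$, converges to
$$\frac d2\Big(xy^2-\frac{x^3}3+\frac{2y^3}3+\frac16+\frac d3\Big).\tag{13}$$

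**Step 3. Bounds on $f_A(I_d)$.** Given $Y$, write $G^\top G=\sum_is_ig_ig_i^\top$. Here the $g_i$ are independent $N(0,I_d)$ vectors and $s_i=[n\beta\{z-\mu_i(Y)\}]^{-1}$. By Step 1,
$$s_i=\frac{\{1+o_p(1)\}h}{(y^2-x^2)\log n}\quad(i\le d),\qquad s_{d+1}=\frac{\{1+o_p(1)\}h}{y^2\log n}.$$
The following bounds hold with probability tending to one.

For the upper bound, the joint density of $(\sqrt{s_i}g_i)_{i\le d+1}$ is at most $C_y$ times that of independent $N(0,s_1)$ entries. The Wishart density with $d+1$ degrees of freedom and scale $s_1I_d$ is at most $Cs_1^{-d(d+1)/2}$. Convolution preserves this bound, so
$$f_A(I_d)\le n^{d(d+1)/6+o(1)}.$$

For the lower bound, let $\Sigma=\sum_{i>d}s_ig_ig_i^\top$. Interlacing and Step 1 give
$$\sum_{i>d}s_i=1-\{x+y+o_p(1)\}h,\qquad\sum_{i>d}s_i^2=o_p(h^2).$$
So, with conditional probability at least $1/2$, all eigenvalues of $\Sigma'=I_d-\Sigma$ lie between $(x+y)h/2$ and $2(x+y)h$.

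The density of $\sum_{i\le d}s_ig_ig_i^\top$ is at least a constant times the Wishart density with $d$ degrees of freedom and scale $s_dI_d$. At $\Sigma'$, the latter equals
$$cs_d^{-d^2/2}\det(\Sigma')^{-1/2}e^{-\operatorname{tr}\Sigma'/(2s_d)}.$$
The same estimates hold with $I_d$ replaced by any sufficiently close matrix. Convolution and continuity therefore give
$$f_A(I_d)\ge n^{d(d+1)/6-d(x+y)(y^2-x^2)-o(1)}.$$

Insert both bounds and (13) into (12), and let $y\downarrow x$. The limit is
$$\frac{2dx^3}3+\frac d{12}+\frac{d^2}6+\frac{d(d+1)}6-\frac{d(d+1)}4=\frac{2dx^3}3+\frac{d^2}{12}.\qquad∎$$

**Lemma 10 (Size of the likelihood ratios).** *Consider Example 1 under (2).*

*(i) For every $\epsilon>0$, $\sup_\theta P_\theta\{\Lambda(\theta)>n^{\iota+\epsilon}\}\to0$.*

*(ii) Let $(\varpi,D')$ be $(\pi,D)$ or $(\pi_\tau,q)$. Then $\log Z(\varpi)/\log n\to(\iota-D'/6)_+$ in $P_\varpi$-probability.*

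*Proof.* **Step 1. Reduction to a spiked matrix.** Let $g=B_{\lambda_n}/\sqrt{\lambda_n}$, and put
$$\varrho(\theta,\theta')=T^{-1}\sum_{l,t}v_l(t/T)v_l'(t/T)=1-r^2/(2d)+O(1/T).$$
Let $\mathbf Y^\theta$ be the symmetric $n\times n$ matrix with off-diagonal entries
$$\{nT\varrho(\theta,\theta)\}^{-1/2}\sum_{l,t}g_{ijlt}v_l(t/T)$$
and with independent auxiliary $N(0,2/n)$ diagonal entries. Under $P$ it is a GOE matrix, and $\Lambda(\theta)$ is a function of it.

Under the parameters $(X,\theta^*)$, compare $\mathbf Y^\theta$ with
$$W+\beta'XX^\top/n,\qquad\beta'=\sqrt{\lambda_n}\,\varrho(\theta,\theta^*)/\sqrt{\varrho(\theta,\theta)}.$$
The two laws differ only in the mean of the diagonal. The squared standardized length of this difference is $\beta'^2(2n)^{-1}\sum_i\|X_i\|^4=O(1)$. By the Cauchy–Schwarz inequality, an event of probability $\delta$ for the spiked matrix has probability at most $C\sqrt\delta$ for $\mathbf Y^\theta$.

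If $\|\theta-\theta^*\|\le n^{-1/6}$, then $\beta'=1+\{b/2+o(1)\}h$ uniformly. So Lemma 9 applies with $x=b/2$, and its limit equals $\iota$.

**Step 2. Proof of (i).** Take $\theta^*=\theta$. Under the spiked law with a uniformly random spike, $\Lambda(\theta)/\mathcal L_{\beta'}$ has mean one. By Markov's inequality and Lemma 9, $\Lambda(\theta)\le n^{\iota+\epsilon}$ with probability tending to one under that law. The density of $\nu$ with respect to the uniform law is at most two, so Step 1 transfers this to $P_\theta$.

**Step 3. The upper bound in (ii).** Take the events of Lemma 8 with $M=\log n$ and $\gamma=d^2/2+\epsilon$. Intersect them with $\{\Lambda(\theta)\le n^{\iota+\epsilon}\}$. Their $P_\theta$-probabilities tend to one uniformly. Splitting at $r=r_n$ gives
$$E_\theta\{1_{\mathcal G_\theta}Z(\varpi)\}\le Cn^{\iota+\epsilon}r_n^{D'}+Cr_n^{-(\gamma-D')_+}\log^2n\le n^{(\iota-D'/6)_++2\epsilon},$$
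because $d^2/2\le6\iota$. Markov's inequality gives the upper bound.

**Step 4. The lower bound in (ii).** Take an $n^{-1/6}$-net of the support of $\varpi$ with $O(n^{D'/6})$ points. Let $\mathcal E$ be the event that $\mathcal L_{\sqrt{\lambda_n}}(\mathbf Y^\theta)\ge n^{\iota-\epsilon}$ at some net point. Markov's inequality gives $P(\mathcal E)\le Cn^{D'/6-\iota+\epsilon}$, while Step 1 gives $P_\varpi(\mathcal E)\to1$. Hence
$$P_\varpi\{Z(\varpi)\le n^{\iota-D'/6-2\epsilon}\}\le P_\varpi(\mathcal E^c)+n^{\iota-D'/6-2\epsilon}P(\mathcal E)\to0 .$$
Finally, $P_\varpi\{Z(\varpi)\le n^{-\epsilon}\}\le n^{-\epsilon}$ holds for any likelihood ratio. This covers the case $\iota\le D'/6$. ∎
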